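# Approximation Schemes for the Most Significant Connected Subgraph with Arbitrary Signed Labels in Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic task in spatial data mining is to find the connected subgraph whose vertex labels have the largest chi-square value. Positive and negative deviations can cancel almost completely inside such a subgraph, so a small change to it can destroy its score. We prove that the problem nevertheless has a deterministic polynomial-time approximation scheme on planar graphs. For discrete labels from a fixed alphabet, or real labels of fixed dimension, we obtain a $(1-\varepsilon)$ fraction of the optimum in time $n^{O(1/\varepsilon)}$. Nothing is assumed about the label values, the null probabilities, the strength of the anomaly, or its size. For graphs excluding any fixed minor, we obtain the same guarantee in randomized quasi-polynomial time. Both results use the fact that chi-square rewards deviations in both directions. Its one-sided counterpart is NP-hard to approximate within $n^{1-\eta}$ for every fixed $\eta>0$, even on rectangular grids.

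**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**Keywords:** Chi-square; Connected subgraphs; Approximation schemes; Planar graphs; Excluded minors

## 1. MOTIVATION

A map whose regions carry measurements defines a vertex labeled graph, with an edge for each shared border. When the regions are connected and the borders have positive length, this graph is planar. An unusual contiguous area then corresponds to a connected subgraph whose labels depart from a null model.

Arora, Sachan and Bhattacharya [2] measured this departure by the chi-square statistic and asked for the *most significant connected subgraph* (MSCS). Their method contracts the input and searches the contracted graph exhaustively. Its analysis concerns dense random graphs. On sparse graphs, which include maps, it needs further heuristic contractions. These retained at least 96% of the score in their experiments. We ask whether such accuracy can be guaranteed on every map.

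The obstacle is cancellation. Approximation schemes for connectivity problems usually add a small fraction of extra vertices to an optimal solution. With signed labels, that fraction may outweigh the entire net score. Theorem 3 shows that this obstacle is fatal if only positive deviations are rewarded.

For chi-square, the obstacle can be turned into a proof. If many disjoint additions each damaged the optimum, their union would be an even more significant subgraph of the opposite sign. We construct decompositions of a planar graph whose additions are mostly disjoint in the required sense. For a fixed alphabet or dimension, this gives any fixed accuracy, including 96%, in polynomial time. A second argument, based on Markov's inequality for polynomials, covers every excluded minor in randomized quasi-polynomial time. The constants in the exponents are large, and we make no claim of practical speed.

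Section 2 states the results and Section 3 discusses earlier work. Sections 4 and 5 give the two algorithms, Section 6 proves hardness, and Section 7 concludes.

## 2. PROBLEM STATEMENT

Let $G=(V,E)$ have $n\ge2$ vertices. We assume that $G$ is connected, since its components can be handled separately. A nonempty vertex set is *connected* if it induces a connected subgraph. For a function $g$ on vertices, write $g(S)=\sum_{v\in S}g(v)$.

### 2.1 Discrete Labeling

Each vertex has one of $d$ labels, with positive null probabilities $p_1,\dots,p_d$. If label $i$ occurs $Y_i$ times in $S$, then

$$X^2(S)=\sum_{i=1}^d\frac{(Y_i-|S|p_i)^2}{|S|p_i}. \tag{1}$$

### 2.2 Continuous Labeling

Each vertex has a vector $z(v)\in\mathbb R^d$ of z-scores, and

$$X^2(S)=\frac{\|z(S)\|^2}{|S|}. \tag{2}$$

Eq. (1) is the special case $z_i(v)=(\mathbf 1[v\text{ has label }i]-p_i)/\sqrt{p_i}$, so we work with Eq. (2).

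PROBLEM 1. *Let* OPT *be the maximum of $X^2$ over connected sets. Given $0<\varepsilon\le1/2$, find a connected set with $X^2\ge(1-\varepsilon)\,$*OPT.

### 2.3 Results

Running times count arithmetic operations and comparisons on labels at unit cost.

THEOREM 1. *On planar graphs with arbitrary labels, Problem 1 can be solved deterministically in time $(d/\varepsilon)^{O(d)}\,n^{O(1/\varepsilon)}$.*

THEOREM 2. *On $K_h$-minor-free graphs with arbitrary labels, Problem 1 can be solved with probability at least $3/4$ in time $(d/\varepsilon)^{O(d)}\,n^{O(h^2\varepsilon^{-1}\log^6n)}$.*

THEOREM 3. *(a) Finding an exact MSCS is NP-hard on planar graphs with two equiprobable labels.*

*(b) For every fixed $0<\eta<1$, it is NP-hard to approximate the maximum over connected sets of*

$$X_+^2(S)=\max\{z(S),0\}^2/|S|$$

*within $n^{1-\eta}$, even on rectangular grids with scalar integer labels.*

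## 3. RELATED WORK

Exact search for connected anomalies, as in GraphScan [24], takes exponential time in the worst case. Cadena et al. [12] use color coding, with time exponential in a solution-size parameter. Bentert et al. [7] give subexponential parameterized algorithms for a broad class of weighted planar problems. Aksoylar et al. [1] study a semidefinite relaxation for connected subgraph detection. We know of no published approximation scheme for Eq. (2) with arbitrary signed labels on planar graphs.

Planar graphs admit approximation schemes for edge-weighted Steiner tree [9] and its prize-collecting version [6], and a constant-factor approximation for node-weighted $k$-MST [11]. Cohen-Addad [14] gives quasi-polynomial schemes for network design in minor-free metrics. These are the closest algorithmic results. Their errors are relative to a sum of nonnegative terms, which can be far larger than a signed net score. The hardness of approximating a net score goes back to Feigenbaum et al. [15], and Theorem 3(b) is a variant of that phenomenon.

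Our constructions build on several known ideas. Separators made of a few paths appear in [4]. Voronoi separators were developed by Marx and Pilipczuk [19] and used for approximation in [22]. Lemma 4 adapts the level argument of Lipton and Tarjan [18], with squared costs as in Gazit and Miller [17]. Interfaces of size $O(\varepsilon^{-1}\log n)$ follow [3], and the reweighting in Lemma 6 follows [13]. Section 5 combines the separator procedure of Plotkin et al. [23] with exponential radii [5]. Its use of Markov's polynomial inequality follows Nisan and Szegedy [21].

## 4. ALGORITHM FOR PLANAR GRAPHS

### 4.1 Outline of the Algorithm

We recursively partition $V$ into single vertices, called *sites*, and shortest paths, called *legs*. We then optimize over connected sets that meet each leg in a suitably rounded prefix. An MSCS can be put in this form by adding vertices. The main task is to show that, for one of a few decompositions, these additions barely change its score.

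**Algorithm 1** Approximate MSCS in a Planar Graph

```
for each root r in V do
    build the list of decompositions of Lemma 6
    for each decomposition, direction u, and size s do
        find a regular connected set of size s containing r
            that maximizes <u, z(.)>, if one exists
return the set found with the largest chi-square value
```

### 4.2 Reduction to Scalar Weights

This subsection applies to all graphs. Put $N=\lceil15/\varepsilon\rceil$. Normalize the nonzero integer vectors whose coordinates have magnitude at most $\lceil N\sqrt d\rceil$. This gives $(d/\varepsilon)^{O(d)}$ directions, and every unit vector has inner product at least $1-1/N$ with one of them.

For the analysis, fix an MSCS $S$ and a root $r\in S$. Write $k=|S|$ and $D=\|z(S)\|$, so that $\mathrm{OPT}=D^2/k$. Fix a direction $u$ for which the weights $w(v)=\langle u,z(v)\rangle$ satisfy $w(S)\ge(1-1/N)D$.

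LEMMA 1. *(a) Every connected $T\supseteq S$ with $|T|\le2k$ satisfies $|w(T)|\le\sqrt2D$ and $|w(T\setminus S)|\le3D$.*

*(b) Let $P_1,\dots,P_t$ be disjoint connected sets, each meeting $S$, with $\sum_i|P_i|\le k$. Then $\sum_i|w(P_i\setminus S)|\le3D$.*

PROOF. Optimality gives $w(T)^2/|T|\le D^2/k$. Together with $|w(S)|\le D$, this proves (a).

For (b), form $T^+$ by adding to $S$ all $P_i$ with $w(P_i\setminus S)>0$. Form $T^-$ by adding the other $P_i$ to $S$. Part (a) applies to both, and the required sum equals $w(T^+)-w(T^-)\le2\sqrt2D$. □

DEFINITION 1 (NEAR-COPY). *A connected set $S'\supseteq S$ is a* near-copy *if $|S'\setminus S|\le k/N$ and $w(S'\setminus S)\ge-6D/N$.*

LEMMA 2. *If $S'$ is a near-copy, every connected $T$ with $|T|=|S'|$ and $w(T)\ge w(S')$ solves Problem 1.*

PROOF. We have

$$X^2(T)\ge\frac{(1-7/N)^2D^2}{(1+1/N)k}\ge(1-15/N)\,\mathrm{OPT}.\qquad\square$$

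### 4.3 Hitting Balls and Finding Separators

Distances are measured in $G$. A *ball* consists of the vertices within some distance of a center.

LEMMA 3. *There is an absolute constant $c_0$ with the following property. Given a family of balls in a planar graph, at most $t$ of which are pairwise disjoint, one can find in polynomial time at most $c_0t$ vertices meeting all of them.*

PROOF. Bousquet et al. [10] prove that such a hitting set of size $O(t)$ exists, for balls of arbitrary radii in any graph excluding a fixed minor.

Mustafa and Ray [20] prove that local search approximates minimum hitting set within any fixed factor above 1, in polynomial time, under the following condition. For all disjoint sets $A,B$ of elements, there is a planar graph on $A\cup B$ in which every range meeting both sets contains an $A$–$B$ edge.

To verify this, assign each vertex to its nearest member of $A\cup B$, breaking ties by a fixed order. Contract the resulting connected classes. If $s\in A\cup B$ lies in a ball, the triangle inequality shows that every vertex on a shortest path from the center to $s$ is assigned to a member inside the ball. Thus the members inside the ball induce a connected subgraph of the contracted planar graph. It contains the required edge. □

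For a spanning forest, call each of its trees a *cell*. A path is *tidy* if its intersection with each cell is empty or is one path of that tree.

LEMMA 4. *Let $H$ be a plane triangulation with a spanning forest and nonnegative vertex weights $\nu$. Give the cells positive integer costs whose squares sum to at most $L^2$, where $L$ is an integer. In polynomial time one can find at most seven tidy paths such that*

1. *each path meets cells of total cost at most $5L$, and*
2. *after deleting their vertices, every component has weight at most $\nu(H)/2$.*

PROOF. Assume $\nu(H)>0$, and call a set *heavy* if its weight exceeds $\nu(H)/2$.

Choose a root cell. Let $b(C)$ be the least total cost of a sequence of adjacent cells from the root cell to $C$, including both ends. Put $a(C)=b(C)-\mathrm{cost}(C)$. Extend the forest to a spanning tree, rooted in the root cell, by joining every other cell $C$ to a cell $C'$ with $b(C')=a(C)$.

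For an integer $i$, let $I_i$, $M_i$ and $O_i$ be the unions of the cells with $b<i$, with $a<i\le b$, and with $a\ge i$, respectively. The set $I_i$ is connected or empty, and has no neighbor in $O_i$. A cell of cost $c$ belongs to exactly $c$ of the sets $M_i$. Hence any $L$ consecutive integers include an $i$ for which $M_i$ has cost at most $L$.

*Claim: any component $K$ of $H[O_i]$ can be separated from $I_i$ by a tidy path inside $M_i$.*

If $I_i$ is empty, no path is needed. Otherwise, take all triangular faces having a vertex in $K$. Their boundary modulo 2 is a subgraph of $H[M_i]$ with even degrees. Draw a curve from a vertex of $K$ to a vertex of $I_i$ that avoids all other vertices and crosses edges transversally. It crosses this boundary an odd number of times.

Extend the cells in $M_i$ to a maximal spanning forest of $H[M_i]$. The boundary is a sum modulo 2 of fundamental cycles, so the curve crosses one of these cycles an odd number of times. That cycle separates the connected sets $K$ and $I_i$. Removing its non-forest edge leaves a tidy path on the same vertices. This proves the claim.

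Let $i_0\ge0$ be the largest integer for which $H[O_{i_0}]$ has a heavy component. Choose

$$i_0-L<i\le i_0,\qquad i_0+L<j\le i_0+2L$$

so that $M_i$ and $M_j$ each cost at most $L$. Let $K_0$ be the heavy component of $H[O_i]$.

In a planar graph with a rooted spanning tree, one can efficiently find three root paths $P_1,P_2,P_3$ whose union meets every heavy connected set [25]. Along a root path, $a$ and $b$ are nondecreasing. Thus $P_t\cap O_j$, if nonempty, lies in one component $K_t$ of $H[O_j]$. Also, $P_t\setminus(I_i\cup O_j)$ is a tidy path of cost at most $j-i+2L\le5L$.

Output these three subpaths, a path separating $K_0$ from $I_i$, and paths separating each existing $K_1,K_2,K_3$ from $I_j$.

Suppose a heavy component $K$ remains. It meets the heavy set $K_0$, so it avoids $I_i$. By the choice of $i_0$, it is not contained in $O_{i_0+1}$. It therefore meets a cell with $b\le i_0+L<j$. Hence it meets $I_j$ and avoids $K_1,K_2,K_3$. It follows that $K$ avoids all three root paths, a contradiction. □

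### 4.4 Construction of the Decompositions

Fix an integer $c_1$ with $c_1^2\ge c_0+4$, and put $f=(300c_1)^2$. Let $m\ge\sqrt f$ be an integer and put $L=c_1m$. The construction takes a positive mass $x(v)$ on each vertex. It does not use the labels.

We partition $V$ into sets called *fences*, each a disjoint union of sites and legs. A recursive call receives:

- a *region* $U$ of unassigned vertices;
- at most $f$ earlier fences, said to *border* $U$, which contain all neighbors of $U$ outside $U$;
- a planar graph $H$ on $U$ and one node for each bordering fence.

The graph $H$ contains $G[U]$, and joins $v\in U$ to the node of every fence containing a neighbor of $v$. It may have additional edges. Initially, $r$ is a site forming its own fence, $U=V\setminus\{r\}$, and $H=G$.

If $|U|=1$, its vertex becomes a site forming its own fence. Otherwise, add edges to make $H$ a triangulation and proceed as follows.

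**Step 1: Choose sites.** By Lemma 3, find $\Sigma\subseteq U$ of size at most $c_0m^2$ meeting every ball of $G$ that lies inside $U$ and has mass greater than $x(U)/m^2$. Define the *height*

$$y(v)=\operatorname{dist}\bigl(v,\ \Sigma\cup(V\setminus U)\bigr).$$

Give each $v\in U\setminus\Sigma$ a parent, namely a neighbor in $G$ of height $y(v)-1$. Replace a parent outside $U$ by its fence node. This gives a spanning forest of $H$, rooted at $\Sigma$ and the fence nodes.

**Step 2: Separate.** Give cost 1 to the cells rooted in $\Sigma$ and cost $\lceil m/\sqrt f\rceil$ to the others. The squared costs sum to at most $(c_0+4)m^2\le L^2$. Apply Lemma 4 twice, once with unit weights on $U$ and once with unit weights on the fence nodes. Let $W$ be the set of vertices of $U$ on the resulting paths, of which there are at most fourteen.

**Step 3: Form fences.** The new fences are the components of $H[W]$, and their sites are the vertices of $W\cap\Sigma$. Call a forest path *vertical* if it runs from an ancestor to a descendant. The set $W\setminus\Sigma$ is a union of at most $140L$ vertical paths. The subforest on it therefore has at most $140L$ leaves, and can be partitioned into at most $140L$ vertical paths. These are the legs. Each is a path of $G$ inside one fence.

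**Step 4: Recurse.** The child regions are the components of $H[U\setminus W]$. To obtain the graph for a child, contract every new fence in $H$ and keep the child and its adjacent fence nodes.

List each leg as $Z=(v_1,\dots,v_t)$ in increasing height, using the height function of the call that created it. Its *halo* is

$$\operatorname{halo}(Z)=\{v:\operatorname{dist}(v,v_t)<y(v_t)\}.$$

Its *foot* is the ancestor of $v_1$ of height 1, possibly $v_1$ itself. For every $a\in Z$, the triangle inequality gives

$$\{v:\operatorname{dist}(v,a)<y(a)\}\subseteq\operatorname{halo}(Z),\qquad \operatorname{dist}(a,\operatorname{foot}(Z))<y(a). \tag{3}$$

Let $\operatorname{load}(v)$ be the number of legs whose halo contains $v$.

LEMMA 5. *The construction is well defined and takes polynomial time. Each call creates at most $f$ fences, and each fence has $O(m)$ sites and legs. Moreover, $\operatorname{load}(v)=O(m\log n)$ for every $v$, and*

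$$\sum_vx(v)\operatorname{load}(v)=O\!\left(\frac{\log n}{m}\right)x(V). \tag{4}$$

PROOF. Each of the fourteen paths contains at most $5c_1\sqrt f$ fence nodes. Deleting those nodes leaves at most $14+70c_1\sqrt f$ subpaths in total, which bounds the number of new fences.

By the second application of Lemma 4, a child is adjacent to at most $f/2$ old fence nodes outside the paths. Its total number of bordering fences is therefore at most

$$f/2+140c_1\sqrt f+14\le f.$$

Its graph is planar because it is a minor of $H$. By the first application, the child has at most $|U|/2$ vertices, so the depth is $O(\log n)$.

A call creates at most $70L$ sites and $140L$ legs. Each halo is a ball inside $U$ that avoids $\Sigma$, so it has mass at most $x(U)/m^2$. Regions at one depth are disjoint. Summing over depths proves both load bounds. □

LEMMA 6. *For a suitable $m=O(N\log n)$, one can construct in time polynomial in $n$ and $N$ a list of decompositions over which every vertex has average load at most $1/(4N)$.*

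PROOF. Choose $m$ so that the sum in Eq. (4) is at most $\gamma x(V)$, where $\gamma=1/(12N)$. Let $\Lambda=O(m\log n)$ bound all loads. Start with $x_1\equiv1$. Build the $t$-th decomposition using $x_t$, and set

$$x_{t+1}(v)=x_t(v)\bigl(1+\operatorname{load}_t(v)/\Lambda\bigr).$$

After $T$ rounds, the total mass is at most $ne^{\gamma T/\Lambda}$. Since $1+a\ge2^a$ on $[0,1]$, every vertex satisfies

$$(\ln2)\sum_{t=1}^T\operatorname{load}_t(v)\le\Lambda\ln n+\gamma T.$$

For $T=\lceil\Lambda\ln n/\gamma\rceil$, the average load is at most $2\gamma/\ln2\le1/(4N)$. □

### 4.5 Analysis of the Loss

DEFINITION 2 (REGULAR SET). *Consider a fence with legs $Z_1,\dots,Z_q$. A* trace *consists of any subset of its sites and the first $\min\{a_ig,|Z_i|\}$ vertices of each $Z_i$. Here $g\in\{1,\dots,n\}$, and the $a_i$ are nonnegative integers with $\sum_i a_i\le2q$. A vertex set is* regular *if it meets every fence in a trace.*

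There are $\binom{3q}{q}$ choices for the $a_i$, so each fence has at most $n2^{O(m)}$ traces.

The next observation reduces the disjointness of long paths to tests on single vertices.

LEMMA 7. *If legs $Z$ and $Z'$ from any two decompositions intersect, then the foot of one lies in the halo of the other.*

PROOF. Let $a$ be a common vertex, with respective heights $y(a)\le y'(a)$. The second part of Eq. (3) gives $\operatorname{dist}(a,\operatorname{foot}(Z))<y'(a)$. The first part, applied to $Z'$, gives $\operatorname{foot}(Z)\in\operatorname{halo}(Z')$. □

LEMMA 8. *Some decomposition in the list of Lemma 6 has a regular near-copy of $S$.*

PROOF. Call a decomposition *good* if $\sum_{v\in S}\operatorname{load}(v)\le k/(2N)$. At least half of the list is good. Consequently, in a uniformly chosen good decomposition, any fixed vertex lies in some halo with probability at most $1/(2N)$.

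*Size.* Fix a good decomposition. For a leg $Z$, let $p_Z$ be the number of vertices in its shortest prefix containing $Z\cap S$. If $p_Z>0$, that prefix ends at a vertex of $S$ of height at least $p_Z$. Since $S$ is connected, Eq. (3) gives

$$|S\cap\operatorname{halo}(Z)|\ge\min\{k,p_Z\}.$$

Thus $\sum_Z\min\{k,p_Z\}\le k/(2N)$. In particular, every $p_Z<k$, so $\sum_Zp_Z\le k/(2N)$.

Consider a fence with $q$ legs and total prefix length $p>0$. Put $g=\lceil p/q\rceil$ and $a_Z=\lceil p_Z/g\rceil$. Then

$$\sum_Za_Z\le2q,\qquad \sum_Za_Zg\le p+q(g-1)\le2p.$$

Let $P_Z$ be the resulting rounded prefix, with $P_Z=\varnothing$ whenever $p_Z=0$. Every nonempty $P_Z$ is connected and meets $S$. Hence $S'=S\cup\bigcup_ZP_Z$ is regular and connected, and

$$\sum_Z|P_Z|\le k/N. \tag{5}$$

*Weight.* For a good decomposition, put

$$A=\sum_Z|w(P_Z\setminus S)|.$$

Draw $N$ good decompositions uniformly and independently. *Keep* a leg if its foot lies in no halo of the other $N-1$ samples. Conditional on its own sample, each leg is kept with probability at least $1/2$, whatever its weight.

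Legs within one sample are disjoint. Kept legs from different samples are disjoint by Lemma 7. By Eq. (5), their prefixes have at most $k$ vertices in total. Lemma 1(b) therefore gives, in every outcome,

$$\sum_{Z\text{ kept}}|w(P_Z\setminus S)|\le3D.$$

Taking expectations yields $(N/2)\,\mathbb E[A]\le3D$. Some good decomposition has $A\le6D/N$, and its set $S'$ is a near-copy. □

CONCLUSION 1. *To solve Problem 1 on a planar graph, it suffices to maximize a scalar weight over regular connected sets of each size.*

### 4.6 Search over Regular Sets

We use the rank-based reduction of Bodlaender et al. [8]. Given a family $\mathcal A$ of weighted partitions of a $t$-element set, it retains at most $2^t$ of them in time $|\mathcal A|2^{O(t)}$. For every partition $\sigma$, it preserves the best weight of a member whose join with $\sigma$ has a single class.

Let $U\subseteq V\setminus\{r\}$, and let $\mathcal B$ be a family of disjoint connected sets outside $U$, called *blocks*. A *candidate* is a set $X\subseteq U$ each of whose components has a neighbor in a block.

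LEMMA 9. *A family $\mathcal A$ of candidates can be pruned to at most $(n+1)2^{|\mathcal B|}$ members, in time $|\mathcal A|2^{O(|\mathcal B|)}n^{O(1)}$, with the following guarantee. Suppose that $T$ is connected, contains $r$ and all blocks, and has $T\cap U\in\mathcal A$. Suppose also that every vertex of $T\setminus U$ with a neighbor in $U$ lies in a block. Then some retained $X$ has $|X|=|T\cap U|$ and $w(X)\ge w(T\cap U)$, and makes $(T\setminus U)\cup X$ connected.*

PROOF. If there are no blocks, the only candidate is empty. Otherwise, associate with $X$ the partition of $\mathcal B$ given by the components of $G[X\cup\bigcup\mathcal B]$. Apply the reduction separately for each size.

Every component of $G[T\setminus U]$ contains a block, so these components define a partition $\sigma$ of $\mathcal B$. The set $(T\setminus U)\cup X$ is connected exactly when the partition of $X$ joins with $\sigma$ to form one class. The reduction preserves the best such $X$. □

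We compute a table of candidates for each region $U$ and each choice of traces on its bordering fences. The blocks are the selected sites and nonempty prefixes in these traces. Regions are processed from the leaves upward:

1. Enumerate the traces on the fences created at $U$. Temporarily include their selected sites and nonempty prefixes among the blocks.
2. Starting from $\{\varnothing\}$, combine the appropriate tables of the children one at a time, taking all pairwise unions. After each child, apply Lemma 9 to the union of the children processed so far.
3. Add the new traces to each resulting set. Discard the sets that are not candidates for the original blocks.
4. Collect the results over all choices in step 1 and apply Lemma 9 to $U$.

Every stored set meets each fence inside its region in a trace. Now take any regular connected set containing $r$. Apply the exchanges of Lemma 9 in the order of the computation. Each exchange preserves regularity, connectivity and size, and does not decrease weight. Hence the final table, with the single block $\{r\}$, yields a maximum-weight regular connected set containing $r$ for every feasible size.

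### 4.7 Time Complexity of the Algorithm

PROOF OF THEOREM 1. Algorithm 1 tries the root and direction fixed in Section 4.2. Its correctness follows from Lemmas 2 and 8 and the search above.

Each region involves at most $2f$ old and new fences, and $f$ is an absolute constant. There are thus $n^{O(1)}2^{O(m)}$ choices of traces and $O(m)$ blocks. Since $m=O(\varepsilon^{-1}\log n)$, one search takes time $n^{O(1/\varepsilon)}$. Multiplying by the numbers of roots, decompositions and directions gives the stated bound. □

## 5. ALGORITHM FOR MINOR-FREE GRAPHS

Let $G$ be $K_h$-minor-free, and keep the notation of Section 4.2. We may assume $N\le n$, since otherwise exhaustive search is fast enough. The additions used here need not be disjoint, so we bound their overlaps instead.

### 5.1 Construction of Splits

A *split* of $R\subseteq V$ consists of a set $Y\subseteq R$ and at most $h-1$ disjoint connected subsets of $R\setminus Y$, called *branch sets*. Writing $Z$ for their union, we require every component of $G[R\setminus(Y\cup Z)]$ to have at most $|R|/2$ vertices.

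LEMMA 10. *Given positive vertex lengths $\lambda$ on $R$ and $\rho>0$, one can sample in polynomial time a split with $\lambda(Z)\le2h^2\rho$ and*

$$\Pr[v\in Y]\le\frac{2\ln n}{\rho}\lambda(v)+\frac1n\qquad\text{for every }v\in R.$$

PROOF. See Appendix A. □

Put $\ell=\log_2(en)$.

LEMMA 11. *Given $R$ and positive integers $s,q$, one can sample in time polynomial in $n$ and $q$ a split with the following properties:*

1. *$|Z|\le s/q$;*
2. *$\Pr[v\in Z]\le\ell/q$ for every $v$;*
3. *for each fixed $A\subseteq R$ with $|A|\le s$, with probability at least $1/2$ we have $|Y\cap A|\le\tau$, where $\tau=16h^2q\ln n+2$.*

PROOF. Apply Lemma 10 successively $q$ times, with

$$\rho=\frac1{2h^2q},\qquad \lambda(v)=\frac1s+\frac{2^{t(v)}}{\Phi},\qquad \Phi=\sum_{v\in R}2^{t(v)}.$$

Here $t(v)$ counts the earlier rounds with $v\in Z$. Return the split from a uniformly random round.

Each round has $\lambda(Z)\le1/q$. This proves property 1 and shows that $\Phi$ grows by a factor of at most $1+1/q$ per round. At the end, $2^{t(v)}\le en$, which proves property 2. Finally, $\lambda(A)\le2$ in every round, so $\mathbb E|Y\cap A|\le\tau/2$. This proves property 3. □

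### 5.2 Analysis of the Loss

LEMMA 12. *Let $J$ be a positive integer and put $c=\lceil\log_2(nJ)\rceil+1$. Let $P\subseteq V\setminus S$ be random. Suppose that $S\cup P$ is always connected, $|P|\le k/J$ always, and $\Pr[v\in P]\le1/J$ for every $v$. Then*

$$\mathbb E|w(P)|\le15c^2D/J.$$

PROOF. Take independent copies $P_1,\dots,P_J$. By Lemma 1(a), the union of any subfamily has weight at most $3D$ in absolute value. The probability that some vertex lies in at least $c$ copies is at most $n/c!\le1/J$.

Suppose that no vertex does. Let $I$ index the copies of positive weight, and let $c_v$ count those containing $v$. Select each member of $I$ independently with probability $t$. The expected weight of the selected union is

$$F(t)=\sum_vw(v)\bigl(1-(1-t)^{c_v}\bigr).$$

This polynomial has degree at most $c$ and satisfies $|F|\le3D$ on $[0,1]$. Markov's polynomial inequality states that $|F'(0)|\le2c^2\max_{[0,1]}|F|$. Therefore

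$$\sum_{i\in I}w(P_i)=F'(0)\le6c^2D.$$

The same argument applies to the negative copies, giving $\sum_i|w(P_i)|\le12c^2D$.

In the exceptional event, this sum is at most $3DJ$. Hence $J\,\mathbb E|w(P)|\le12c^2D+3D$. □

### 5.3 Search and Time Complexity

PROOF OF THEOREM 2. Choose $J=O(N\log^2n)$ with $J\ge20c^2N$, and put $q=\lceil2\ell^2J\rceil$.

For each root and direction, start with $R=V\setminus\{r\}$ and the block $\{r\}$. In a recursive call, draw $\lceil\log_2(8n)\rceil$ independent splits from Lemma 11 for each $s\in\{1,\dots,n\}$. For each split, try every subset of $Y$ of size at most $\tau$ and every subfamily of its branch sets. Add the selected vertices and branch sets as blocks, and exclude the rest of $Y\cup Z$. Recurse on the components of $G[R\setminus(Y\cup Z)]$. Combine and prune the results as in Section 4.6.

For the analysis, follow one choice in each region. Take $s=\max\{1,|S\cap R|\}$ and the first split with $|Y\cap S|\le\tau$. Select $Y\cap S$ and exactly those branch sets that meet $S$. For now, allow an unlimited sequence of trials. These choices produce a connected set $S\cup P$, where $P\cap S=\varnothing$.

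Each trial succeeds with probability at least $1/2$. The chosen split therefore has $\Pr[v\in Z]\le2\ell/q$, conditional on earlier choices. There are at most $\ell$ levels, and the regions at each level are disjoint. Thus

$$\Pr[v\in P]\le2\ell^2/q\le1/J,\qquad |P|\le\ell k/q\le k/J.$$

Lemma 12 gives $\Pr[|w(P)|>6D/N]\le1/8$. The choices visit at most $n$ regions, so the probability that any of them needs more trials than the algorithm draws is also at most $1/8$. With probability at least $3/4$, the search therefore includes a near-copy. Lemmas 9 and 2 give the required score.

There are $O(\tau\ell)$ blocks in any call and $n^{O(\tau\ell)}$ calls. Since $\tau=O(h^2\varepsilon^{-1}\log^5n)$, the time bound follows. □

## 6. HARDNESS

PROOF OF THEOREM 3. Rectilinear Steiner tree is strongly NP-complete [16]. Equivalently, given an explicit $s\times s$ grid, a terminal set $Q$ with $|Q|\ge2$, and $b\le s^2$, it is NP-hard to decide whether a connected set of at most $b$ vertices contains $Q$. After a translation, we may assume that a designated terminal lies in the bottom row.

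(a) Label all grid vertices $-1$. Attach to each terminal a path of $5s^2$ new vertices labeled $+1$, and put $M=5s^2|Q|$. For equiprobable labels, a set with $a$ positive and $t$ negative vertices has score $(a-t)^2/(a+t)$.

A connected set missing a terminal has score at most its size, which is at most $M-4s^2$. The whole graph has score at least $M-3s^2$. Thus an optimum contains every terminal and has $a>t$. In this range the score increases with $a$ and decreases with $t$. An optimum therefore contains all attached paths and a smallest connected grid set containing $Q$.

(b) Put $B=s^2+2$ and $g=B|Q|-b-1>0$. Label the terminals $B-1$ and the other grid vertices $-1$. In a YES instance, some connected set containing $Q$ has weight at least $g+1$. In a NO instance, every connected set has weight at most $g$.

Place $K$ copies side by side, separated by single columns, and add two rows below them. In the last row, give label $-g$ to the vertices in the separating columns and label 0 to the others. Give label 0 to the vertex immediately below each designated terminal. All other added vertices are *walls*, labeled $-KB|Q|$. The result is a rectangular grid with $K<n\le K(s+2)^2$.

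A set containing a wall has negative weight. A connected set without walls meets each copy in a connected or empty set. If it meets $j\ge1$ copies, it contains at least $j-1$ of the last-row vertices labeled $-g$. In a NO instance its weight is therefore at most $g$, so

$$\max X_+^2\le g^2\le(s+2)^8.$$

In a YES instance, joining the $K$ solutions gives weight at least $K(g+1)-(K-1)g\ge K$. Hence

$$\max X_+^2\ge K^2/n\ge n/(s+2)^4.$$

For $K=(s+2)^{\lceil12/\eta\rceil}$, the construction has polynomial size and the ratio exceeds $n^{1-\eta}$. □

## 7. CONCLUSIONS AND FUTURE WORK

For a fixed alphabet or dimension, the MSCS can be approximated to any fixed accuracy in polynomial time on planar graphs, and in randomized quasi-polynomial time on graphs excluding a fixed minor. Arbitrary cancellation among the labels is allowed. The optimality of a two-sided statistic bounds the damage caused by small additions, whereas the one-sided statistic is inapproximable already on grids unless P = NP.

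We have not obtained polynomial time for every excluded minor, or a planar scheme whose exponent is independent of $\varepsilon$. Our guarantees also do not cover the joint optimization of several disjoint significant subgraphs.

## APPENDIX

## A. PROOF OF LEMMA 10

PROOF. Put $\beta=2\ln n/\rho$. Maintain $Y$ and a family of disjoint, pairwise adjacent branch sets with union $Z$. Both are initially empty. The family always has at most $h-1$ members, since $G$ has no $K_h$ minor.

While $G[R\setminus(Y\cup Z)]$ has a component $U$ with more than $|R|/2$ vertices, choose $o\in U$. Let $b(v)$ be the least total vertex length of an $o$–$v$ path in $G[U]$, including both ends. Put $a(v)=b(v)-\lambda(v)$. For $t>0$, partition $U$ into

$$I_t=\{b<t\},\qquad M_t=\{a<t\le b\},\qquad O_t=\{a\ge t\}.$$

The set $I_t$ is connected or empty, and has no neighbor in $O_t$. Draw an exponential random variable $\xi$ of rate $\beta$.

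*Case 1: $|I_\rho|\le|R|/2$.* Put $t=\min\{\xi,\rho\}$ and add $M_t$ to $Y$. The next large component, if there is one, lies in $O_t$.

*Case 2: $|I_\rho|>|R|/2$.* Put $t=2\rho-\min\{\xi,\rho\}$ and add $M_t$ to $Y$. The large component is now $I_t$. Discard the branch sets with no neighbor in $I_t$; it remains a component. Create a new branch set consisting of $o$ and shortest paths in $I_t$ from $o$ to a neighbor of each remaining branch set. Its length is at most $2h\rho$, and it is adjacent to all the remaining branch sets.

The large components are nested, and each step removes $o$ from the current one. The procedure therefore stops within $n$ steps, with a split satisfying $\lambda(Z)\le2h^2\rho$.

Fix $v$, and condition on the history before a step in which $v\in U$. Say that $v$ *leaves* if it does not belong to a large component after that step. For every real $\alpha$, the exponential distribution satisfies

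$$\Pr[\alpha\le\xi\le\alpha+\lambda(v)]\le\beta\lambda(v)\Pr[\xi\ge\alpha].$$

In Case 1, $v\in M_t$ is possible only if $a(v)<\rho$. In that case $\xi>a(v)$ makes $v$ leave, and we take $\alpha=a(v)$.

In Case 2, $v\in M_t$ is possible only if $b(v)\ge\rho$. In that case $\xi\ge2\rho-b(v)$ makes $v$ leave, and we take $\alpha=2\rho-b(v)$.

Accounting separately for the event $\xi\ge\rho$, both cases give

$$\Pr[v\in M_t]\le\beta\lambda(v)\Pr[v\text{ leaves}]+n^{-2}.$$

A vertex leaves at most once. Summing over at most $n$ steps yields $\Pr[v\in Y]\le\beta\lambda(v)+1/n$. □
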